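\documentclass[final]{siamltex}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Real-Valued Synchronization on Grids with Tempered Self-Decomposable Outliers: Optimal Risk and Gaussian Free Field Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Surface reconstruction and clock synchronization both ask for unknown real numbers at the vertices of a graph, given noisy differences along its edges. We determine the best possible accuracy at large scales on cubic grids of dimension $d\geq 2$. The errors are independent and identically distributed, and each is the sum of a nondegenerate Gaussian term and a symmetric self-decomposable outlier term with exponential or stretched exponential tails. The outliers may be arbitrarily frequent and arbitrarily large compared with the Gaussian term, and the likelihood need not be log-concave. We show that the minimax risk of every low-frequency linear functional is asymptotically that of a Gaussian problem with one effective variance $\sigma_*^2$. This constant lies strictly between the Cram\'er--Rao value and the least squares value. The error of the optimal estimator and the centered posterior both converge to a Gaussian free field, in the sense of finite-dimensional distributions. The optimal risk is approached arbitrarily closely by cleaning the measurements in blocks of bounded size and solving one Poisson equation. The proof shows that local filters and local Cram\'er--Rao bounds have no duality gap, by shrinking the noise and refreshing it.
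\end{abstract}

\section{Introduction}
\label{sec:intro}

The synchronization problem on the real line is to estimate heights $t_x\in\R$ at the vertices of a graph, up to a common constant, from measurements
\begin{equation}
\label{model}
Y_e=(\nabla t)_e+\xi_e
\end{equation}
of their differences along the edges. Our graph is the box $\Lambda=\{1,\ldots,L\}^d$ with $d\geq2$ and $n=L^d$ vertices. The edge $e=(x,i)$ goes from $x$ to $x+\be_i$, and $(\nabla t)_e=t_{x+\be_i}-t_x$. The errors $\xi_e$ are independent with a known law $\mu$, and heights are normalized to have sum zero. For $d=2$ this is the reconstruction of a surface from its gradient \cite{Agrawal,Frankot}. The same equations describe a network of clocks \cite{Giridhar,Karp}.

The least squares solution is $\cL^+\nabla^TY$, where $\cL=\nabla^T\nabla$ is the Laplacian of the box and $\cL^+$ is its pseudo-inverse. Call a nonzero vector $a\in\R^\Lambda$ with sum zero a \emph{contrast}, and put
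$$Q(a)=\langle a,\cL^+a\rangle .$$
Least squares estimates $\langle a,t\rangle$ with variance $\Var(\xi_e)\,Q(a)$. For a difference $t_x-t_y$, the number $Q(a)$ is the effective resistance $R_{\rm eff}(x,y)$ \cite{Barooah,Karp}. When the noise is Gaussian, this is the whole answer.

At the end of his paper on angular synchronization, Singer \cite{Singer} turns to (\ref{model}) with two kinds of errors, small Gaussian ones of size $\Delta$ and large outliers. He observes that the outliers dominate the sum of squares, and suggests a nonlinear method for surface reconstruction that should tolerate many of them. This raises the question of how accurate any method can be, and whether a fast method can be that accurate. If $\mu$ has density $f$, score $\rho=-f'/f$ and Fisher information $I=\E\rho(\xi_e)^2$, then the Cram\'er--Rao bound is $Q(a)/I$. With outliers, $1/I$ and $\Var(\xi_e)$ can be orders of magnitude apart. Classical efficiency theory does not locate the truth between them, because a grid supplies only $d$ measurements per unknown, however large it is.

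In our model each error is a Gaussian variable of variance $\Delta^2>0$ plus a symmetric Poisson sum of outliers. That is, $\E e^{\imath\omega\xi_e}=e^{-\Psi(\omega)}$, where
\begin{equation}
\label{levy}
\Psi(\omega)=\frac{\Delta^2\omega^2}{2}+\int_\R(1-\cos\omega y)\,\nu(dy),\qquad \nu(dy)=\frac{k(|y|)}{|y|}\,dy .
\end{equation}
The function $k$ gives the rate of outliers per unit of logarithmic size. We assume that
\begin{equation}
\label{assume}
k \mbox{ is nonincreasing},\qquad \int_0^1yk(y)\,dy<\infty,\qquad \lim_{y\to\infty}\frac{\log k(y)}{y^\gamma}=-b
\end{equation}
for some $b>0$ and $0<\gamma\leq1$. The first condition says that outliers do not become more frequent from one octave to the next. It is equivalent to self-decomposability of $\mu$ \cite[Corollary 15.11]{Sato}. The last condition tempers the far tail.

For example, $k(y)=\alpha e^{-by}$ gives a Gaussian error whose unobserved variance is $\Delta^2$ plus a gamma variable of shape $\alpha$. When $\alpha$ and $b\Delta$ are small, the measurements split into accurate and grossly wrong ones, in a proportion that can be chosen freely. The choice $k(y)=y^{-\alpha}e^{-by^\gamma}$ with $0<\alpha<2$ gives stable outliers, including Cauchy ones, with arbitrarily weak tempering. In general $-\log f$ is not convex. It is never convex when $\gamma<1$.

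The optimal estimator is easy to write down. Let $\hat t$ be the mean of the posterior distribution under a flat prior,
\begin{equation}
\label{posterior}
\Pi_Y(dt')\ \propto\ \prod_e f\bigl(Y_e-(\nabla t')_e\bigr)\,dt' .
\end{equation}
This is Pitman's estimator \cite{Pitman}. The law of $\hat t-t$ does not depend on $t$, and $\E\langle a,\hat t-t\rangle^2$ is the minimax mean squared error for $\langle a,t\rangle$ among all estimators \cite{Kiefer}. However, (\ref{posterior}) is a disordered non-convex measure in dimension $n-1$, and the formula reveals neither the size of the error nor a way to compute $\hat t$.

We compare $\hat t$ with an estimator $\hat t^{(\ell)}$ obtained in two steps. First, cut $\Lambda$ into blocks of side $\ell$ (smaller at the boundary) and compute Pitman's estimator $\hat t_B$ in each block $B$ separately. Second, put $Y^{(\ell)}_e=(\nabla\hat t_B)_e$ for the edges inside a block $B$, keep $Y^{(\ell)}_e=Y_e$ for the edges between blocks, and set
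\begin{equation}
\label{block}
\hat t^{(\ell)}=\cL^+\nabla^TY^{(\ell)} .
\end{equation}
For fixed $\ell$, this takes $O(n)$ integrals of bounded dimension and a Poisson solve, which costs $O(n\log n)$ operations with the cosine transform.

\begin{theorem}
\label{thm:main}
Let $d\geq2$ and assume (\ref{levy})--(\ref{assume}) with $\Delta>0$. There is a constant $\sigma_*=\sigma_*(\mu,d)$, given by (\ref{variational}) below, with
\begin{equation}
\label{strict}
1/I<\sigma_*^2<\Var(\xi_e),
\end{equation}
such that the following hold along every sequence of boxes and contrasts for which $\|a\|^2/Q(a)\to0$.
\begin{enumerate}
\item[(i)] The minimax risk is $\E\langle a,\hat t-t\rangle^2=(\sigma_*^2+o(1))\,Q(a)$.
\item[(ii)] The error $\langle a,\hat t-t\rangle/\sqrt{Q(a)}$ converges in law to $\mathcal N(0,\sigma_*^2)$. For $t'$ drawn from $\Pi_Y$, the conditional law of $\langle a,t'-\hat t\rangle/\sqrt{Q(a)}$ given $Y$ converges weakly to the same limit, in probability.
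\item[(iii)] The block estimator is asymptotically optimal:
$$\lim_{\ell\to\infty}\ \limsup_{L\to\infty}\ \frac{\E\langle a,\hat t^{(\ell)}-\hat t\rangle^2}{Q(a)}=0 .$$
\end{enumerate}
\end{theorem}

The condition $\|a\|^2/Q(a)\to0$ says that low frequencies dominate $Q(a)$. It holds for smooth test functions, and then (ii) identifies the scaling limit of both the error and the centered posterior as a Gaussian free field. In the plane it also holds for differences of distant heights. For surface reconstruction we thus obtain, as $|x-y|\to\infty$ and $L\to\infty$,
\begin{equation}
\label{plane}
\E\bigl(\hat t_x-\hat t_y-t_x+t_y\bigr)^2\sim\sigma_*^2R_{\rm eff}(x,y),\qquad
\frac1n\E\|\hat t-t\|^2\sim\frac{\sigma_*^2}{2\pi}\log L .
\end{equation}
The electrical network description of the error therefore survives the outliers, with a new resistance per edge.

Exact minimax constants for synchronization are known for Gaussian noise on random graphs of growing degree \cite{GaoZhang}, and Cram\'er--Rao bounds that allow outliers appear in \cite{Boumal}. On grids, the results of \cite{Abbe,Garban} concern the existence of long-range correlation for compact groups. El Alaoui and Montanari \cite{ElAlaoui} show that local algorithms are nearly optimal on amenable graphs when labels from a finite set are partly revealed. Here nothing is revealed and the error is correlated across the whole grid. We know of no earlier determination of the optimal risk on a grid for a noise law that is not log-concave.

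In Section \ref{sec:local} we introduce local filters, which bound the risk from above, and local scores, which bound it from below. Sections \ref{sec:rescale} and \ref{sec:info} prepare the proof that the two bounds meet, which is given in Section \ref{sec:duality}. Theorem \ref{thm:main} is deduced in Section \ref{sec:error}. Section \ref{sec:gibbs} relates the result to gradient Gibbs measures, and Section \ref{sec:summary} is a summary that also lists what remains open.

\section{Local Filters and Local Scores}
\label{sec:local}

We extend the noise to an i.i.d.\ field on all edges of $\Z^d$, with law $\mathbb P$, and write $\tau_x$ for translation by $x$. The divergence of an edge function $j$ is $\dv j(x)=\sum_i(j_{(x,i)}-j_{(x-\be_i,i)})$. A \emph{circulation} is a finitely supported $j$ with $\dv j=0$. Its \emph{cycle sum} $\langle j,\xi\rangle=\langle j,Y\rangle$ does not involve the heights. Let $\cF$ be the $\sigma$-field generated by all cycle sums, and $\cF_\Lambda$ the one generated by those inside $\Lambda$.

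If $t'$ is drawn from (\ref{posterior}), then $Y-\nabla t'$ has the conditional law of the noise in $\Lambda$ given $\cF_\Lambda$. Hence, with $\phi=\nabla\cL^+a$,
\begin{equation}
\label{error}
\cE:=\langle a,\hat t-t\rangle=\langle\phi,\xi\rangle-\E[\langle\phi,\xi\rangle\,|\,\cF_\Lambda],
\end{equation}
and the posterior law of $\langle a,t'-\hat t\rangle$ is the conditional law of $-\cE$ given $\cF_\Lambda$.

A function of $\xi$ is \emph{local} if it is square integrable and depends on finitely many edges. The fluctuations of spatial sums of local functions are measured by
$$\langle A,B\rangle_\cK=\sum_{x\in\Z^d}\Cov(A,\tau_xB).$$
Let $\cK$ be the Hilbert space obtained by dividing by the null space of this form and completing. In $\cK$, constants vanish and $\tau_xA=A$. Convergence in $L^2$ on a fixed finite set of edges implies convergence in $\cK$. We write $\xi_i$ for $\xi_{(0,i)}$ regarded as an element of $\cK$.

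Let $\cV=L^2(\mathbb P)^d$. We identify $v\in\cV$ with the stationary edge field $v_{(x,i)}=\tau_xv_i$. For a function $\chi$ put $(\nabla\chi)_i=\tau_{\be_i}\chi-\chi$. Then for $z\in\R^d$,
\begin{equation}
\label{divpair}
\langle z+\nabla\chi,v\rangle_\cV=\langle z,\E v\rangle-\E[\chi\,\dv v(0)].
\end{equation}
Let $\cP$ be the span of the finite products $\prod_eg_e(\xi_e)$ in which each $g_e$ is bounded together with all its derivatives. It contains the trigonometric polynomials, which are dense in $L^2(\mathbb P)$ and in $\cK$. Write $\partial_e=\partial/\partial\xi_e$, with adjoint $\partial_e^*=\rho(\xi_e)-\partial_e$. For $A\in\cP$ and $v\in\cP^d$ define
\begin{equation}
\label{D}
(\cD A)_e=\partial_e\sum_x\tau_xA,\qquad \cD^*v=\sum_{i=1}^d\partial^*_{(0,i)}v_i .
\end{equation}
Integration by parts gives $\langle\cD^*v,A\rangle_\cK=\langle v,\cD A\rangle_\cV$ and $\langle\cD^*v,\xi_i\rangle_\cK=\E v_i$.

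A \emph{filter} is a trigonometric polynomial in finitely many cycle sums. Filters can be computed from the data and subtracted from the measurements, so they give upper bounds on the risk. Let $\cC\subset\cK$ be their closure. It contains every square integrable function of finitely many cycle sums.

A \emph{score} is a function $\cD^*(z+\nabla\chi)$ with $z\in\R^d$ and $\chi\in\cP$. It is the logarithmic derivative of the noise density when the surface is tilted with slope $z$ and each height is moved further by the local amount $\tau_x\chi$. Such a motion changes no cycle sum, so scores give lower bounds. The Cram\'er--Rao bound corresponds to $\chi=0$. Let $\cS\subset\cK$ be the closure of the scores.

If $j$ is a circulation, then the field $\cD e^{\imath\langle j,\xi\rangle}$ is a sum of translates of $j$ with random coefficients, so it is divergence free. Its mean is zero, because $\sum_xj_{(x,i)}=0$. By (\ref{divpair}), $\cC$ is orthogonal to $\cS$. The main step of the paper is that together they leave nothing out.

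\begin{theorem}
\label{thm:duality}
Under the assumptions of Theorem \ref{thm:main}, $\cK=\cC\oplus\cS$.
\end{theorem}

We record its consequences now. Let $r_i$ be the projection of $\xi_i$ on $\cS$, and put $\sigma_*=\|r_1\|_\cK$. Since $\mu$ is symmetric, the reflections and permutations of the axes act isometrically on $\cK$ and preserve $\cS$. The reflection of the $i$th axis negates $\xi_i$ and fixes the other $\xi_l$. Therefore
\begin{equation}
\label{iso}
\langle r_i,r_l\rangle_\cK=\langle r_i,\xi_l\rangle_\cK=\sigma_*^2\,1_{\{i=l\}} .
\end{equation}
If scores $\cD^*(z+\nabla\chi)$ converge to $r_i$, then pairing them with the $\xi_l$ shows that $z\to\sigma_*^2\be_i$. Also $\xi_i-r_i\in\cC$ by Theorem \ref{thm:duality}. So for every $\varepsilon>0$ there are centered filters $g_i$ and functions $\chi_i\in\cP$ with
\begin{equation}
\label{approx}
\|\xi_i-g_i-r_i\|_\cK<\varepsilon,\qquad \|\cD^*(\sigma_*^2\be_i+\nabla\chi_i)-r_i\|_\cK<\varepsilon .
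\end{equation}
Every score with $z=\be_1$ has inner product $1$ with $r_1$. Thus $\sigma_*>0$, and such a score has norm at least $1/\sigma_*$. Together with (\ref{approx}), this gives
\begin{equation}
\label{variational}
\sigma_*^2=\inf_{g\ {\rm filter}}\|\xi_1-g\|_\cK^2=\Bigl(\inf_{\chi\in\cP}\|\cD^*(\be_1+\nabla\chi)\|_\cK^2\Bigr)^{-1}.
\end{equation}
In particular, finite-dimensional integrals approximate $\sigma_*^2$ from both sides.

\section{The rescaling approach}
\label{sec:rescale}

For $0<c<1$, the function $\Psi(\omega)-\Psi(c\omega)$ has the form (\ref{levy}), with Gaussian variance $(1-c^2)\Delta^2$ and with $k(y)-k(y/c)\geq0$ in place of $k$. Let $\eta_c$ be an independent variable with this exponent, and let $p_c>0$ be its density. If $\xi$ has law $\mu$, then so does $c\xi+\eta_c$. Hence
$$(M_cg)(y)=\E g(cy+\eta_c)$$
is a contraction of $L^2(\mu)$ that preserves means, and $M_cM_{c'}=M_{cc'}$. We also let $M_c$ act on all edges at once, with independent copies of $\eta_c$. This operation is useful because it is affine in the noise, and so maps functions of cycle sums to functions of cycle sums.

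We also use the Stein operator
\begin{equation}
\label{stein}
\delta g=yg-Tg,\qquad (Tg)(y)=\Delta^2g'(y)+\int u\bigl(g(y+u)-g(y)\bigr)\nu(du).
\end{equation}
In one variable, $M_c$ and $\delta$ are standard tools of Stein's method for self-decomposable laws \cite{Arras}. On the functions $W_\omega(y)=e^{\imath\omega y+\Psi(\omega)}$ they act by
\begin{equation}
\label{wick}
M_cW_\omega=W_{c\omega},\qquad TW_\omega=\imath\Psi'(\omega)W_\omega,\qquad \delta W_\omega=-\imath\frac{\partial W_\omega}{\partial\omega}.
\end{equation}
Since $\E W_\omega=1$, the operator $\delta$ maps trigonometric polynomials to functions of mean zero.

\begin{lemma}
\label{lem:one}
For $0<c<1$, the operators $\partial M_c$ and $\delta M_c$ are bounded on $L^2(\mu)$, and $M_c$ has norm $\theta_c<1$ on the functions of mean zero.
\end{lemma}

\begin{proof}
The function $w(y)=|y|^\gamma$ is subadditive. Choose $b_1<b<b_2$ with $b_2<2b_1$ and $c^\gamma b_2<b$. An infinitely divisible law integrates $e^{b'w}$ if and only if its L\'evy measure does so on $\{|y|>1\}$ \cite[Theorem 25.3]{Sato}. By (\ref{assume}), this holds for $\xi$ and $\eta_c$ whenever $b'<b$. The density $p_c$ is the convolution of a Gaussian with a law that has these moments, so
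$$p_c(y)+|p_c'(y)|\leq Ce^{-b_1w(y)} .$$
To bound $f(y)$ from below for $y\geq0$, consider the event that exactly one outlier exceeds $1$ in absolute value, that it lies in $[y+1,y+2]$, and that the sum of the others lies in a fixed large interval. The Gaussian term then has to cover only a bounded distance. Thus
$$f(y)\geq C^{-1}\frac{k(y+2)}{y+2}\geq C^{-1}e^{-b_2w(y)},$$
where $C$ may change from one occurrence to the next.

The kernel of $M_c$ is $p_c(z-cy)$. The kernels of $M_c$, $\partial M_c$ and $\delta M_c$ are all bounded by $C(1+|y|)e^{-b_1w(z-cy)}$. For the integral in (\ref{stein}), use the bound on $p_c'$ when $|u|\leq1$, and $\int_{|u|>1}|u|e^{b_1w(u)}\nu(du)<\infty$ otherwise. With $z=cy+v$, the squared Hilbert--Schmidt norms on $L^2(\mu)$ are at most
$$C\iint(1+y^2)e^{-2b_1w(v)}\frac{f(y)}{f(cy+v)}\,dv\,dy\leq C\,\E\bigl[(1+\xi^2)e^{c^\gamma b_2w(\xi)}\bigr]\int e^{(b_2-2b_1)w(v)}dv,$$
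which is finite. In particular $M_c$ is compact, so $\theta_c$ is attained at some $g$. Equality $\|M_cg\|=\|g\|$ would make $g(c\xi+\eta_c)$ a function of $\xi$. Since $p_c>0$, this forces $g$ to be constant.
\end{proof}

Let $\delta_e$ and $T_e$ act on the variable $\xi_e$. For a field $v$ of trigonometric polynomials, put $\delta v=\sum_i\delta_{(0,i)}v_i$.

\begin{lemma}
\label{lem:homotopy}
The $M_c$ are contractions of $L^2(\mathbb P)$ and of $\cK$. They tend strongly to the identity as $c\to1$, and on $\cK$ they tend strongly to zero as $c\to0$. The operators $\cD M_c:\cK\to\cV$ and $\delta M_c:\cV\to\cK$ have bounded extensions, uniformly for $c\leq c_0<1$. For $N,N'\in\cK$ and $0<c_1<c_2<1$,
\begin{equation}
\label{homotopy}
\langle N',M_{c_2}N-M_{c_1}N\rangle_\cK=\int_{c_1}^{c_2}\bigl\langle N',(\delta M_{\sqrt c})(\cD M_{\sqrt c})N\bigr\rangle_\cK\,\frac{dc}{\sqrt c}.
\end{equation}
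\end{lemma}

\begin{proof}
For a finite set $S$ of edges, let $H_S$ be the space of functions of $(\xi_e)_{e\in S}$ that have mean zero in each variable. These spaces are orthogonal, and $M_c$ preserves $H_S$ and has norm at most $\theta_c^{|S|}$ there. For a local $A$ and $S\neq\emptyset$, let $A^S$ be the sum over $x$ of the $H_S$-components of $\tau_xA$. Then
$$\|A\|_\cK^2=\sum_{[S]}\|A^S\|^2,$$
where the sum is over translation classes of nonempty sets. Hence $M_c$ is a contraction of $\cK$.

Let $C_c$ bound the two operators of Lemma \ref{lem:one}, and put $K_c=C_c^2\sup_{m\geq1}m\theta_c^{2(m-1)}$. We have $(\cD M_cA)_e=\sum_{S\ni e}\partial_eM_cA^S$. The terms are orthogonal, because the sets $S\setminus\{e\}$ differ. Summing over the $d$ edges $(0,i)$ and regrouping by translation classes gives
$$\|\cD M_cA\|_\cV^2=\sum_{[S]}\sum_{e\in S}\|\partial_eM_cA^S\|^2\leq K_c\|A\|_\cK^2 .$$
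Similarly, expand $v_e=\sum_{S\ni e}v_{e,S}$ orthogonally, with $v_{e,S}\in L^2(\mu)\otimes H_{S\setminus\{e\}}$. Then $(\delta M_cv)^S=\sum_{e\in S}\delta_eM_cv_{e,S}$, and the Cauchy--Schwarz inequality gives
$$\|\delta M_cv\|_\cK^2\leq K_c\sum_{[S]}\sum_{e\in S}\|v_{e,S}\|^2=K_c\|v\|_\cV^2 .$$
Uniformity follows from $M_c=M_{c_0}M_{c/c_0}$.

For a finitely supported $j$, let $W_j=\prod_eW_{j_e}(\xi_e)$. These functions span the trigonometric polynomials, and $M_cW_j=W_{cj}$. This gives the two strong limits. By (\ref{wick}),
$$\frac{d}{dc}M_cW_j=\sum_e\imath j_e\,\delta_eW_{cj}=\frac1c\sum_e\delta_e\partial_eM_cW_j .$$
In $\cK$ the last sum equals $\delta\cD M_cW_j$. Since $\cD M_s=sM_s\cD$, it also equals $\sqrt c\,(\delta M_{\sqrt c})(\cD M_{\sqrt c})W_j$. This proves (\ref{homotopy}) for trigonometric polynomials $N$, and the uniform bounds extend it to all of $\cK$.
\end{proof}

\section{Information Theoretic Analysis}
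\label{sec:info}

A function of the noise that is unchanged when finitely many heights are moved might still depend on boundary conditions at infinity that the data do not reveal. In this section we rule this out. The idea that a boundary carries too little entropy to matter also underlies \cite{ElAlaoui}.

\begin{lemma}
\label{lem:tail}
Let $A\in L^2(\mathbb P)$, and suppose that $A(\xi+\nabla u)=A(\xi)$ almost surely for each finitely supported $u:\Z^d\to\R$. Then $A$ is $\cF$-measurable, up to a null set.
\end{lemma}

\begin{proof}
Let $\Lambda$ run through boxes that increase to $\Z^d$. Let $\cG_\Lambda$ be the $\sigma$-field of events that are invariant under $\xi\mapsto\xi+\nabla u$ for all $u$ supported in $\Lambda$, and let $\cG=\bigcap_\Lambda\cG_\Lambda$. Then
\begin{equation}
\label{chain}
\cF_\Lambda\subset\cF\subset\cG\subset\cG_\Lambda .
\end{equation}
The hypothesis gives $A=\E[A|\cG_\Lambda]$ for all $\Lambda$, hence $A=\E[A|\cG]$. So we must show that $\cG=\cF$ up to null sets. We first do this for nearby noise laws. Let $\mu_s$ be the law (\ref{levy}) with Gaussian variance $s\in(0,\Delta^2)$ in place of $\Delta^2$, and let $f_s$ and $\rho_s$ be its density and score. Expectations in the first two steps refer to $\mu_s$.

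\emph{Step 1: for a dense set of $s$, every $\E[\rho_s(\xi_e)|\cG]$ is $\cF$-measurable.} Let $Z$ list a basis of the cycle sums of $\Lambda$. There are $m=O(L^{d-1})$ edges with exactly one endpoint in $\Lambda$. Fix one of them, $e_0$. For each of the others, sum the noise along a path that enters $\Lambda$ through it, takes at most $dL$ steps inside, and leaves through $e_0$. Let $Z'$ list these $m-1$ sums. Then $(Z,Z')$ is a basis of the cycle sums of the graph in which $\Z^d\setminus\Lambda$ is contracted to a point. So $\cG_\Lambda$ is generated by $(Z,Z')$ and the edges that do not meet $\Lambda$.

Each coordinate of $Z'$ has variance $O(L)$ and contains an edge that occurs in no other coordinate of $(Z,Z')$. The conditional differential entropy therefore satisfies
$$\frac{m-1}{2}\log(2\pi es)\leq h(Z'|Z)\leq Cm\log L .$$
For a linear map $B$ of full row rank, the density $p$ of $B\xi$ satisfies
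\begin{equation}
\label{condscore}
\E[\rho_s(\xi_e)|B\xi]=-\bigl(B^T\operatorname{grad}\log p\,(B\xi)\bigr)_e .
\end{equation}
De Bruijn's identity \cite{Cover} then reads $\frac{d}{ds}h(B\xi)=\frac12\sum_e\|\E[\rho_s(\xi_e)|B\xi]\|^2$. Applying it to $(Z,Z')$ and to $Z$, we get for $0<s_1<s_2<\Delta^2$
$$\int_{s_1}^{s_2}\sum_{e\ {\rm meets}\ \Lambda}\Bigl(\|\E[\rho_s(\xi_e)|\cG_\Lambda]\|^2-\|\E[\rho_s(\xi_e)|\cF_\Lambda]\|^2\Bigr)ds=o(L^d).$$
By (\ref{chain}), each summand is at least $\|\E[\rho_s(\xi_e)|\cG]-\E[\rho_s(\xi_e)|\cF]\|^2$, which depends on neither $e$ nor $\Lambda$. By Fatou's lemma this quantity vanishes for almost every $s$.

\emph{Step 2: for such $s$, we have $\cG=\cF$ under $\mu_s$.} Let $q$ be a finitely supported edge function, and let $J_q=\prod_ef_s(\xi_e-q_e)/f_s(\xi_e)$. For large $\Lambda$, the variable $\E[J_q|\cG_\Lambda]$ is the likelihood ratio of $(Z,Z')$ for the shift $q$. By (\ref{condscore}),
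$$\log\E[J_q|\cG_\Lambda](\xi)=\int_0^1\sum_eq_e\,\E[\rho_s(\xi_e)|\cG_\Lambda](\xi-\lambda q)\,d\lambda .$$
Let $\Lambda$ increase. The conditional scores converge in $L^2$. On any event that bounds the noise on the support of $q$, the law of $\xi-\lambda q$ has bounded density with respect to that of $\xi$, uniformly in $\lambda$. So the integral converges in probability, and the identity holds with $\cG$ in place of $\cG_\Lambda$. By Step 1, $\E[J_q|\cG]$ is $\cF$-measurable.

Now let $G$ be bounded and $\cG$-measurable, with $\E[G|\cF]=0$. Then
$$\E G(\xi+q)=\E[GJ_q]=\E\bigl[G\,\E[J_q|\cG]\bigr]=0$$
for every $q$. Thus for each finite set $S$ of edges, the bounded function $\E[G|(\xi_e)_{e\in S}]$ has zero convolution with $f_s^{\otimes S}$. The Fourier transform of $f_s$ has no zeros, so this function vanishes by Wiener's Tauberian theorem. Hence $G=0$.

\emph{Step 3: return to $\mu$.} Let $G$ be bounded and $\cG$-measurable, and let $c<1$. Choose $s\in(c^2\Delta^2,\Delta^2)$ as in Step 1. Write $\eta_c=\eta'+\zeta$ on every edge, where $\zeta$ is an independent Gaussian of variance $\Delta^2-s$. The function $G'(\xi)=\E_\zeta G(\xi+\zeta)$ is $\cG$-measurable. By Step 2, it agrees almost surely under $\mu_s$ with a function of the cycle sums. Since $c\xi+\eta'$ has law $\mu_s$ when $\xi$ has law $\mu$, the function $M_cG(\xi)=\E_{\eta'}G'(c\xi+\eta')$ is $\cF$-measurable under $\mathbb P$. Let $c\to1$.
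\end{proof}

\section{The upper and lower bounds meet}
\label{sec:duality}

We now prove Theorem \ref{thm:duality}. Let $N\in\cK$ be orthogonal to both $\cC$ and $\cS$. We must show that $N=0$. Fix $0<c<1$ and consider the stationary field
$$v=(\cD M_c)N\in\cV .$$

\emph{The field $v$ has mean zero and is divergence free.} In one variable, the adjoint of $M_c$ is
$$(M_c^*g)(z)=\frac{1}{f(z)}\int p_c(z-cy)g(y)f(y)\,dy .$$
If $g$ and its derivatives are bounded, then $M_c^*g$ is smooth and bounded, and an integration by parts gives $\partial^*M_c^*g=c^{-1}M_c^*\partial^*g\in L^2(\mu)$. Multiplying $M_c^*g$ by smooth cutoffs, we obtain compactly supported smooth functions that converge to it in $L^2(\mu)$ together with their images under $\partial^*$. Applying this to each factor shows that $\cD^*(z+\nabla M_c^*\chi)\in\cS$ for $z\in\R^d$ and $\chi\in\cP$. The identity
$$\langle z+\nabla\chi,(\cD M_c)A\rangle_\cV=c\,\langle\cD^*(z+\nabla M_c^*\chi),A\rangle_\cK$$
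holds for trigonometric polynomials $A$, and hence for all $A\in\cK$. For $A=N$ the right side vanishes. By (\ref{divpair}), $\E v=0$ and $\dv v=0$.

\emph{The field $v$ is $\cF$-measurable.} Mixed partial derivatives commute, so
$$\E[v_e\,\partial_{e'}^*g]=\E[v_{e'}\,\partial_e^*g],\qquad g\in\cP .$$
This is clear when $N$ is replaced by a trigonometric polynomial, and it passes to the limit. Let $\Gamma_x=\sum_i(\partial_{(x,i)}-\partial_{(x-\be_i,i)})$, which is the derivative in the direction $-\nabla1_{\{x\}}$. Summing with signs over the edges $e'$ at $x$ gives
$$\E[v_e\,\Gamma_x^*g]=\E[\dv v(x)\,\partial_e^*g]=0 .$$
Let $S$ be a finite set that contains the edges at $x$. Since $f$ is smooth and positive, the last identity says that $\Gamma_x\E[v_e|(\xi_{e'})_{e'\in S}]=0$ in the sense of distributions. This conditional expectation is thus invariant under adding multiples of $\nabla1_{\{x\}}$ to $\xi$. As $S$ increases, $v_e$ inherits the invariance, and Lemma \ref{lem:tail} applies.

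\emph{The field $v$ is a limit of sums of small loops.} Let $j$ be the unit circulation around a lattice square at the origin, let $j^x$ be its translate by $x$, and let $A$ be a filter. Define the \emph{loop field}
$$v^{j,A}=\sum_x(\tau_xA)\,j^x .$$
It is $\cF$-measurable and divergence free, with mean zero. The same is therefore true of $v'$, the difference between $v$ and its projection on the closed span of the loop fields. By stationarity,
$$0=\langle v^{j,A},v'\rangle_\cV=\E[A\,\langle j,v'\rangle].$$
Filters are dense in $L^2(\cF)$, so $v'$ sums to zero around every square. With $\nabla_l=\tau_{\be_l}-1$, this says that $\nabla_lv'_i=\nabla_iv'_l$. Hence
$$\sum_l\nabla_l^*\nabla_lv_i'=\nabla_i\sum_l\nabla_l^*v_l'=0 .$$
So $v'_i$ is translation invariant. By ergodicity it is constant, and thus zero.

\emph{The element $(\delta M_c)v$ belongs to $\cC$.} We have $M_cv^{j,A}=v^{j,A'}$, where $A'=M_cA$ is again a filter. Translating each term, we find that in $\cK$
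\begin{equation}
\label{loop}
\delta v^{j,A'}=\sum_ej_e\,\delta_eA'=\langle j,\xi\rangle A'-\sum_ej_e\,T_eA' .
\end{equation}
The factor $\langle j,\xi\rangle$ is a cycle sum, and $T_eA'$ is a filter by (\ref{wick}). Thus (\ref{loop}) lies in $\cC$. Since $\delta M_c$ is bounded and $v$ is in the closed span of the loop fields, $(\delta M_c)v\in\cC$.

We have shown that $(\delta M_c)(\cD M_c)N\in\cC$ for every $c$. Take $N'=N$ in (\ref{homotopy}). The integrand vanishes, because $N$ is orthogonal to $\cC$. Letting $c_1\to0$ and $c_2\to1$ gives $\|N\|_\cK^2=0$. This proves Theorem \ref{thm:duality}.

\section{Analysis of the reconstruction error}
\label{sec:error}

In this section we prove Theorem \ref{thm:main}. Normalize the contrast so that $Q(a)=1$. Then $\|a\|\to0$, which forces $L\to\infty$. Let $u=\cL^+a$ and $\phi=\nabla u$, so that $\|\phi\|=1$. Extend $\phi$ by zero outside the edges of $\Lambda$, and write $\phi_i(x)=\phi_{(x,i)}$.

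\subsection{Slow variation}

The Laplacian is a sum $\sum_i\cL_i$ of commuting one-dimensional Laplacians, so $\|a\|^2=\sum_{i,l}\langle\cL_iu,\cL_lu\rangle$. The term with $i=l$ is $\|\nabla_i\phi_i\|^2$, where the norm is taken over $\Z^d$. The term with $i\neq l$ is $\|\nabla_l\phi_i\|^2$ without the jumps across the two faces $x_l=1$ and $x_l=L$. On a line in direction $l$ through $\Lambda$, any value of $\phi_i^2$ is at most its average plus its total variation. So each face contributes at most $1/L+2\|a\|$. We conclude that
\begin{equation}
\label{slow}
\sum_{i,l}\|\nabla_l\phi_i\|^2\to0 .
\end{equation}
The same comparison with an average shows that every hyperplane $x_l={\rm const}$ carries $o(1)$ of the mass $\|\phi\|^2$, uniformly. In particular $\max|\phi|\to0$. It also shows that each residue class of $x_l$ modulo a fixed $\ell$ carries at most $1/\ell+o(1)$.

For fixed centered local functions $A_1,\ldots,A_d$, expanding the square and using (\ref{slow}) gives
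\begin{equation}
\label{modulate}
\E\Bigl(\sum_{x,i}\phi_i(x)\,\tau_xA_i\Bigr)^2=\sum_x\Bigl\|\sum_i\phi_i(x)A_i\Bigr\|_\cK^2+o(1).
\end{equation}
For arbitrary coefficients, finite range of dependence bounds the left side by a constant times the sum of their squares.

\subsection{The minimax risk}

Fix $0<\varepsilon<1$, and take $g_i$ and $\chi_i$ as in (\ref{approx}). Below, the constants in $O(\varepsilon)$ depend only on $\mu$ and $d$, and $o(1)$ refers to $L\to\infty$ with $\varepsilon$ fixed. The filtered error is
$$R=\langle\phi,\xi\rangle-{\sum_{x,i}}'\phi_i(x)\,\tau_xg_i ,$$
where the prime keeps only the terms whose cycles lie in $\Lambda$. The omitted coefficients have mass $o(1)$. The subtracted sum is $\cF_\Lambda$-measurable, so $\cE=R-\E[R|\cF_\Lambda]$ by (\ref{error}).

For the lower bound, define the random edge field and its score
$$V=\sigma_*^2\phi+\nabla U,\qquad U(x)=\sum_i\phi_i(x)\,\tau_x\chi_i,\qquad S=\sum_e\partial_e^*V_e .$$
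On the edges of $\Lambda$, the field $V$ is the gradient of $\sigma_*^2u+U$. Hence the derivative $\partial_V=\sum_eV_e\partial_e$ annihilates every filter built from cycles of $\Lambda$. These filters are dense in $L^2(\cF_\Lambda)$, so integration by parts gives
\begin{equation}
\label{ibp}
\E[S\,H(R)\,|\,\cF_\Lambda]=\E[(\partial_VR)\,H'(R)\,|\,\cF_\Lambda]
\end{equation}
for every bounded smooth $H$ with bounded derivative. In particular $\E[S|\cF_\Lambda]=0$.

By the discrete product rule,
$$S=\sum_{x,i}\phi_i(x)\,\tau_x\cD^*(\sigma_*^2\be_i+\nabla\chi_i)+\sum_{x,i,l}(\nabla_l\phi_i)(x)\,\tau_x\partial_{(0,l)}^*\tau_{\be_l}\chi_i .$$
The second sum tends to zero in $L^2$ by (\ref{slow}). Now (\ref{iso}), (\ref{approx}) and (\ref{modulate}) yield
$$\|R\|^2=\sigma_*^2+O(\varepsilon)+o(1),\qquad \|R-S\|\leq O(\varepsilon)+o(1).$$
It follows that
\begin{equation}
\label{close}
\|R-\cE\|=\|\E[R-S|\cF_\Lambda]\|\leq O(\varepsilon)+o(1).
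\end{equation}
Since $\varepsilon$ is arbitrary, $\E\cE^2\to\sigma_*^2$. This is (i).

\subsection{The Gaussian limit}

The variable $\partial_VR=\sum_eV_e\,\partial_eR$ is a sum with finite range of dependence. Each term is bounded by a constant times the sum of $\phi^2$ over a bounded neighborhood of $e$. Its variance is therefore at most $C_\varepsilon\sum_e\phi_e^4=o(1)$. Its mean is $\E[SR]=\sigma_*^2+O(\varepsilon)+o(1)$.

Let $\Phi(\omega)=\E[e^{\imath\omega\cE}|\cF_\Lambda]$. Use (\ref{ibp}) with $H(y)=e^{\imath\omega y}$, and replace $S$ and $R$ by $\cE$, and $\partial_VR$ by $\sigma_*^2$. This gives
$$\E\bigl|\Phi'(\omega)+\sigma_*^2\omega\,\Phi(\omega)\bigr|\leq(1+\omega^2)\bigl(O(\varepsilon)+o(1)\bigr).$$
The left side does not depend on $\varepsilon$, so it tends to zero locally uniformly in $\omega$. Integrating the derivative of $e^{\sigma_*^2\omega^2/2}\Phi(\omega)$ from $0$, we obtain
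$$\E\bigl|\Phi(\omega)-e^{-\sigma_*^2\omega^2/2}\bigr|\to0 .$$
Hence the conditional law of $\cE$ given $\cF_\Lambda$ converges to $\mathcal N(0,\sigma_*^2)$ in probability. By the remark after (\ref{error}), this proves both statements in (ii).

\subsection{The block estimator}

Let $\cF^{(\ell)}\subset\cF_\Lambda$ be generated by the cycle sums that lie in a single block. The blocks are independent and the noise is centered, so the error of (\ref{block}) is
$$\cE^{(\ell)}=\langle\phi,\xi\rangle-\E[\langle\phi,\xi\rangle|\cF^{(\ell)}].$$
In the definition of $R$, drop the filters whose cycles do not all lie in one block. They sit within a bounded distance of the block faces, so their coefficients have mass at most $C_\varepsilon/\ell+o(1)$. The remaining filters are $\cF^{(\ell)}$-measurable. As conditional expectation is an orthogonal projection,
$$\|\cE^{(\ell)}\|\leq\|R\|+C_\varepsilon\ell^{-1/2}+o(1).$$
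Also $\|\cE^{(\ell)}-\cE\|^2=\|\cE^{(\ell)}\|^2-\|\cE\|^2$. Letting $L\to\infty$, then $\ell\to\infty$, then $\varepsilon\to0$ proves (iii).

\subsection{Comparison with least squares and the Cram\'er--Rao bound}

Taking $g=0$ and $\chi=0$ in (\ref{variational}) gives (\ref{strict}) with weak inequalities.

Suppose that $\sigma_*^2=\Var(\xi_e)$. Then $\xi_1$ is orthogonal in $\cK$ to $\sin\langle j,\xi\rangle$ for every circulation $j$, which means that $\sum_x\Psi'(j_{(x,1)})=0$. Let $j$ circulate with strengths $\omega$ and $\omega'$ around two squares that share an edge in direction $1$. We get $\Psi'(\omega)+\Psi'(\omega'-\omega)=\Psi'(\omega')$. So $\Psi'$ is linear and $\mu$ is Gaussian, contrary to (\ref{assume}).

Suppose that $\sigma_*^2=1/I$. Then $\chi=0$ attains the second infimum in (\ref{variational}), so $\rho(\xi_{(0,1)})$ is orthogonal to all $\cD^*\nabla\chi$. The Gaussian part of the noise ensures that $\rho'\in L^2(\mu)$, and the orthogonality reads
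$$\E\bigl[(\tau_{\be_1}\chi-\chi)\,\rho'(\xi_{(0,1)})\bigr]=0,\qquad\chi\in\cP .$$
Thus the independent variables $\rho'(\xi_{(-\be_1,1)})$ and $\rho'(\xi_{(0,1)})$ are equal. So $\rho'$ is constant, and again $\mu$ would be Gaussian. The proof of Theorem \ref{thm:main} is complete.

The gain over least squares is unbounded within our class. Take $k(y)=y^{-\alpha}e^{-by}$ with $1<\alpha<2$, and let $b\to0$. Then $\Var(\xi_e)\to\infty$, while $\E|\xi_e|^p$ stays bounded for $1<p<\alpha$. Let $A$ be the median of the noise sums along three edge-disjoint paths from $0$ to $\be_1$, namely the edge itself and two detours of length three. Then $\xi_1-A$ is a function of two cycle sums, and $\mathbb P(|A|>y)\leq Cy^{-2p}$. Hence $\sigma_*^2\leq\|A\|_\cK^2$ stays bounded.

\subsection{The free field and the planar grid}

Let $\psi\neq0$ be a smooth function on $[0,1]^d$ with integral zero. Let $a_x$ be $L^{-1-d/2}\psi(x/L)$ minus its average over $\Lambda$. Then $\|a\|^2=O(L^{-2})$. Expanding in the cosine eigenbasis of $\cL$ shows that $Q(a)\to\langle\psi,G\psi\rangle>0$, where $G$ is the Green operator of the unit cube with Neumann boundary conditions. By (ii), $\langle a,\hat t-t\rangle$ converges to $\mathcal N(0,\sigma_*^2\langle\psi,G\psi\rangle)$, and so does the centered posterior of $\langle a,t\rangle$. Since $a$ is linear in $\psi$, the convergence holds jointly for finitely many test functions. These are the finite-dimensional distributions of $\sigma_*$ times the Gaussian free field with free boundary conditions.

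For $d=2$ and $a=1_{\{x\}}-1_{\{y\}}$, we have $\|a\|^2=2$. The resistance $Q(a)=R_{\rm eff}(x,y)$ is at least the resistance in $\Z^2$, so it diverges with $|x-y|$. Now (i) gives the first formula of (\ref{plane}). Average it over all pairs, bounding the risk of close pairs by that of least squares. Since $n^{-1}\operatorname{trace}\cL^+\sim(2\pi)^{-1}\log L$, this gives the second formula.

\section{Connection with gradient Gibbs measures and homogenization}
\label{sec:gibbs}

The posterior (\ref{posterior}) is a gradient Gibbs measure with potential $-\log f$. The potential on each edge is shifted by a frozen random amount, and the shifts are inconsistent around cycles. The shifts are drawn from the law that defines the potential, which is the Nishimori condition of statistical physics. In this language, Theorem \ref{thm:main}(ii) is a quenched central limit theorem for a frustrated gradient model that need not be convex, and Lemma \ref{lem:tail} says that its infinite-volume posterior is extremal.

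Without frozen shifts, convergence to the free field was proved for uniformly convex potentials by Naddaf and Spencer \cite{Naddaf} and by Giacomin, Olla and Spohn \cite{Giacomin}. Non-convex potentials have been treated when they are Gaussian mixtures \cite{Biskup} or controlled perturbations of convex ones \cite{Cotar}, and further classes have recently been treated by Buchholz, Cotar and Schweiger \cite{Buchholz}. Our argument does not apply to those models. It relies on the fact that, after averaging over the shifts, the noise is a product measure. In return it needs no convexity, no mixture representation and no small parameter.

The pair of formulas (\ref{variational}) and the test function $\sigma_*^2u+U$ follow the usual pattern of elliptic homogenization. Theorem \ref{thm:duality} is closest in form to the decomposition of the fluctuation space in Varadhan's method for non-gradient particle systems \cite{Varadhan}. That decomposition rests on a spectral gap of order $\ell^{-2}$ in boxes of side $\ell$, and we have no such estimate for (\ref{posterior}). Its role is taken by (\ref{homotopy}), a stochastic version of the radial integration that proves the Poincar\'e lemma on a star-shaped domain.

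\section{Summary and Further Applications}
\label{sec:summary}

For Gaussian errors with tempered symmetric self-decomposable outliers, optimal synchronization on a grid separates into a nonlinear local problem and a linear global one. All that the cycles reveal about the outliers can be extracted, to any fixed accuracy at low frequencies, in blocks of bounded size. What remains is a Gaussian problem with variance $\sigma_*^2$, and least squares solves it.

The first formula in (\ref{variational}) also suggests a way to design filters. For any finite dictionary of functions of cycle sums, minimizing $\|\xi_1-g\|_\cK^2$ over their span is a linear least squares problem that does not depend on the size of the grid. The second formula gives a similar problem, whose value certifies how far the filter is from optimal.

Our results have three limitations. We obtain no rate of convergence in $L$ or $\ell$. The tempering in (\ref{assume}) is used to bound $\delta M_c$, so power-law tails without a cutoff are not covered. Finally, the monotonicity of $k$ is what allows the noise to be shrunk and refreshed. The proof therefore does not cover a general two-component mixture of good measurements and outliers, nor measurements on the circle, which cannot be rescaled. Whether Theorem \ref{thm:main} holds for every symmetric non-Gaussian noise law with a Gaussian component and finite variance remains open.

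\end{document}
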